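\documentclass[final,3p,times]{elsarticle}
\usepackage{algorithmic,algorithm}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}
\begin{frontmatter}

\title{Sharp Thresholds for Synchronous Decentralized Probabilistic Auto-Scaling\\ over One or Several Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the auto-scaling algorithm DEPAS, nodes add new nodes or remove themselves at random. Caprarescu, Kaslik and Petcu proved that one cycle brings the load of a large enough overloaded system within a relative distance $\e$ of its target with probability at least $1-\alpha$. We determine how large the system must be, for one cycle and for any number $k$ of cycles. We assume synchronous cycles, exact load estimates, and a workload that is constant during these cycles. For fixed $\alpha$ and $\e\to0$, the threshold for one cycle is $z^2/(8\e^2)+3/(4\e)+O(1)$ nodes, where $z$ is the two-sided normal quantile. For every fixed $k$ it is asymptotic to an explicit constant times $\e^{-2^k/(2^k-1)}$. Neither this exponent nor this constant can be improved by any rule in which the nodes take independent, identically distributed and bounded actions in each cycle. We also find the threshold of DEPAS up to an absolute constant factor, simultaneously for all $k\ge1$, $\e\le1/4$ and $\alpha\le1/2$.
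\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A service hosted in a cloud can rent and release machines as its workload changes. When a single manager takes these decisions, that manager limits both the size and the reliability of the service. The decentralized probabilistic auto-scaling (DEPAS) algorithm \cite{depas} needs no manager. Each node compares the average load $L$ with a desired load $L_0$. If they differ by at least a tolerance $\delta$, the node takes a random scaling action.

Random actions may miss the target, so an operator needs to know which combinations of system size and tolerance are safe. Caprarescu, Kaslik and Petcu \cite[Theorem 4]{ckp} gave a sufficient condition for one synchronous cycle with exact load estimates. For every $\delta$ and $P_0<1$ there is a size $n^\star$ beyond which every load in $(L_0+\delta,2L_0)$ is brought into $(L_0-\delta,L_0+\delta)$ with probability at least $P_0$. Conversely, a sufficient tolerance $\delta^\star$ exists for a given size $n$ if $1-3^{-n}-(2/3)^n>P_0$. Both quantities are defined implicitly through Chernoff--Hoeffding bounds, and no matching lower bound is proved. To our knowledge, this is still the strongest guarantee for DEPAS.

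We find the true thresholds in the same model. We also allow the algorithm $k$ cycles, during which the workload does not change. Put $\e=\delta/L_0$ and $\alpha=1-P_0$. Let $n_k$ be the least size beyond which every overload is corrected within $k$ cycles with probability at least $P_0$. We prove the following.

\begin{itemize}
\item[(i)] For fixed $k$ and $\alpha$, $n_k\sim(\kappa_kz_k/\e)^{2^k/(2^k-1)}$ as $\e\to0$, with explicit constants $\kappa_k$ and $z_k$ (Theorem \ref{th:fixed}). The exponents are $2,4/3,8/7,\dots$ The theorem also gives the least tolerance for a given size, and it covers the removal of nodes.
\item[(ii)] For fixed $\alpha$, $n_1=z_1^2/(8\e^2)+3/(4\e)+O(1)$ as $\e\to0$ (Theorem \ref{th:one}). This solves the problem of \cite{ckp} up to a bounded number of nodes. At $P_0=0.99$, the size $n^\star$ of \cite{ckp} is asymptotically at least $1.59$ times $n_1$.
\item[(iii)] One formula gives $n_k$ up to an absolute constant factor for all $k\ge1$, $\e\le1/4$ and $\alpha\le1/2$ (Theorem \ref{th:uniform}). For fixed $\alpha\le 1/2$, the threshold reaches its smallest possible order $1/\e$ after $\log_2\log_2(1/\e)+O(1)$ cycles.
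\item[(iv)] For fixed $k$ and $\alpha$, the threshold in (i) is asymptotically optimal, constant included, among all rules in which the nodes act independently, with a common law, and add a bounded number of nodes each per cycle (Theorem \ref{th:optimal}). Such rules may use the size and the entire history of the system. DEPAS uses neither.
\end{itemize}

Section \ref{sec:depas} sets up the model, and Section \ref{sec:analysis} states and proves the four theorems. Section \ref{sec:alg} turns their explicit bounds into tuning algorithms, and Section \ref{sec:num} compares the results with published values. Earlier work is discussed in Section \ref{sec:related}, and open questions in Section \ref{sec:concl}.

\section{Decentralized probabilistic auto-scaling (DEPAS)}
\label{sec:depas}

The system starts with $n$ identical nodes and average load $L>0$. As in \cite{ckp}, the nodes act simultaneously and know the current average load exactly. The number $w=nL/L_0$, not necessarily an integer, is the size at which the load would equal $L_0$. With $N\ge1$ nodes the load is $L_0w/N$. It lies in $(L_0-\delta,L_0+\delta)$ exactly when $N$ belongs to
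\[
I=\Big(\frac{w}{1+\e},\frac{w}{1-\e}\Big)=(w-\eta w,\;w+\gamma w),
\qquad \eta=\frac{\e}{1+\e},\quad \gamma=\frac{\e}{1-\e}.
\]
We have $\eta\le\gamma$, and $\gamma\le2\eta$ when $\e\le1/3$. Table \ref{tab:not} collects the notation.

\begin{table}[h]
\caption{Notation}
\label{tab:not}
\centering
\begin{tabular}{|l|l|}
\hline
$n$, $w$ & Initial size and ideal size of the system\\
$p=w/n-1$ & Relative overload\\
$\e=\delta/L_0\in(0,1)$ & Relative tolerance\\
$\alpha=1-P_0\in(0,1)$ & Permitted failure probability\\
$k$, $m=2^k$ & Number of cycles and the corresponding power of two\\
$Z,Z_1,Z_2,\dots$ & Independent standard normal variables\\
$\Phi$, $\Pb$, $G$ & $\Phi(x)=P(Z\le x)$, $\Pb=1-\Phi$, $G(x)=P(|Z|\le x)$\\
$\{x\}$, $x_+$ & Fractional part and positive part of $x$\\
\hline
\end{tabular}
\end{table}

If $N\in I$, DEPAS does nothing. If $N$ lies above $I$, each node removes itself with probability $1-w/N$. If $N$ lies below $I$, each node adds $\lfloor w/N\rfloor-1$ nodes, and one more with probability $\{w/N\}$. In the last two cases the new size is
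\begin{equation}\label{eq:step}
N'=N\lfloor w/N\rfloor+\mathrm{Bin}(N,\{w/N\}).
\end{equation}
A system that loses all its nodes stays empty, which counts as a failure.

Let $N_0=n,N_1,N_2,\dots$ be the Markov chain that applies (\ref{eq:step}) at every positive state, including those in $I$, and is absorbed at $0$. Let $\mathcal F_t$ be its history up to time $t$. DEPAS is this chain stopped when it enters $I$.

\begin{definition}
The failure probability after $k$ cycles and its worst case over all overloads are
\[
f_k(n,w,\e)=P(N_0\notin I,\dots,N_k\notin I),\qquad
F_k(n,\e)=\sup_{w\ge(1+\e)n}f_k(n,w,\e).
\]
The thresholds for size and tolerance are
\[
n_k(\e,\alpha)=\min\{n\ge1: F_k(n',\e)\le\alpha\ \text{for all } n'\ge n\},\qquad
\e_k(n,\alpha)=\inf\{\e: F_k(n,\e)\le\alpha\}.
\]
\end{definition}

Thus $1-f_1$ is the correctness probability of \cite{ckp}, and the quantities constructed there satisfy $n^\star\ge n_1$ and $\delta^\star\ge L_0\e_1$. All our lower bounds on $F_k$ use loads in $(L_0+\delta,2L_0)$. Our results on $n_k$ and $\e_k$ therefore remain true if the supremum is restricted to that range.

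The law of the chain does not depend on $\e$, so $F_k$ is non-increasing in $\e$, as well as in $k$. The tolerance $\e_k$ exists without any condition on $n$ and $\alpha$, because
\begin{equation}\label{eq:large}
F_k(n,\e)\le1-\e^n\qquad\text{for }\e\ge1/2.
\end{equation}
Indeed, $N_1<2w\le w/(1-\e)$. If $w\ge2n$, then also $N_1>2w/3\ge w/(1+\e)$. If $w<2n$, the outcome $N_1=2n\in I$ has probability $p^n\ge\e^n$.

The analysis rests on the fact that the variance of a cycle is at most the error that the cycle has to correct. Put $v(N)=N\{w/N\}(1-\{w/N\})$ and $v(0)=0$.

\begin{lemma}\label{lem:step}
For $N\ge1$, the variable $N'$ in (\ref{eq:step}) has mean $w$ and variance $v(N)\le\min\{|N-w|,w\}$. If $N\ge w/2$, then
\begin{equation}\label{eq:v}
v(N)=|N-w|\Big(1-\frac{|N-w|}{N}\Big).
\end{equation}
Moreover, $Ee^{\lambda|N'-w|}\le2\exp(\frac23\lambda^2v(N))$ for all $N\ge1$ and $0\le\lambda\le3/4$.
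\end{lemma}

\begin{proof}
The mean and the variance are read from (\ref{eq:step}). For $N>w$ we have $v(N)=w(N-w)/N$. For $N\le w$ we have $N\{w/N\}\le w-N$, with equality when $N>w/2$. This gives the variance bound and (\ref{eq:v}), whose two sides both vanish at $N=w/2$.

A centered variable $X$ with $|X|\le1$ satisfies $Ee^{\pm\lambda X}\le1+(e^\lambda-1-\lambda)EX^2$. The ratio $(e^\lambda-1-\lambda)/\lambda^2$ is increasing and is below $2/3$ at $\lambda=3/4$. Multiply over the nodes and add the bounds for the two signs.
\end{proof}

\section{Theoretical analysis}
\label{sec:analysis}

We use three known estimates. The first is the Berry--Esseen inequality \cite{petrov}. If $S$ is a sum of independent, identically distributed (i.i.d.) variables with values in $[0,B]$ and $\sigma^2=\operatorname{Var}S>0$, then for every interval $J$
\begin{equation}\label{eq:be}
\big|P\big((S-ES)/\sigma\in J\big)-P(Z\in J)\big|\le2B/\sigma.
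\end{equation}

The other two concern $X\sim\mathrm{Bin}(N,q)$ with $0<q<1$. Put
\[
D[x,q]=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q},\qquad
g(j)=\operatorname{sgn}(j-Nq)\sqrt{2ND[j/N,q]}.
\]
Zubkov and Serov \cite{zs}, completing work of Alfers and Dinges, proved that
\begin{equation}\label{eq:zs}
P(X\le j-1)\le\Phi(g(j))\le P(X\le j)
\end{equation}
for integers $1\le j<N$. This also holds for $j=0$ and $j=N$, since $\Pb(x)\le e^{-x^2/2}$ for $x\ge0$.

Finally, let $\sigma^2=Nq(1-q)\ge25$ and let $0\le j_1\le j_2\le N$ be integers. Put $\zeta_1=(j_1-\frac12-Nq)/\sigma$ and $\zeta_2=(j_2+\frac12-Nq)/\sigma$. Uspensky's expansion \cite[Chapter VII]{usp} states, with an absolute constant in the remainder, that
\begin{equation}\label{eq:usp}
P(j_1\le X\le j_2)=\Phi(\zeta_2)-\Phi(\zeta_1)
+\frac{1-2q}{6\sigma\sqrt{2\pi}}\Big[(1-u^2)e^{-u^2/2}\Big]_{u=\zeta_1}^{u=\zeta_2}+O(\sigma^{-2}).
\end{equation}

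\subsection{A fixed number of cycles}

Define $Y_0=1$ and $Y_t=|Z_t|\sqrt{Y_{t-1}}$, so that $Y_k=\prod_{t=1}^k|Z_t|^{2^{t-k}}$. For $k\ge1$ the distribution function of $Y_k$ is continuous and strictly increasing on $[0,\infty)$. Define $z_k$ by $P(Y_k>z_k)=\alpha$, and put
\[
\kappa_k=\max_{0\le p\le1}\frac{(p(1-p))^{1/m}}{1+p}.
\]
Differentiation shows that the maximum is attained at $p_k=2/\big(m+1+\sqrt{m^2-2m+9}\,\big)$. For one cycle, $p_1=1/3$, $\kappa_1=1/\sqrt8$ and $z_1=\Phi^{-1}(1-\alpha/2)$.

\begin{lemma}\label{lem:limit}
Fix $k\ge1$. Along every sequence of parameters with $\e\to0$, $\e w\to\infty$ and $n\notin I$,
\[
f_k(n,w,\e)=P\big(v(n)^{1/m}Y_k\ge\e w\big)+o(1).
\]
\end{lemma}

\begin{proof}
Write $v_0=v(n)$ and $\Delta_t=|N_t-w|$. By passing to subsequences, we may assume that $v_0$ is bounded or tends to infinity. If it is bounded, both probabilities tend to $0$, the first by Chebyshev's inequality for $N_1$.

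Let $v_0\to\infty$. Suppose that $V_t=v(N_t)/v_0^{2^{-t}}$ converges in law to $Y_t$, which is true for $t=0$. Then $v(N_t)\to\infty$ in probability. Applying (\ref{eq:be}) conditionally on $N_t$ gives, for $x>0$,
\[
P\big(\Delta_{t+1}\le xv_0^{2^{-t-1}}\big)=E\,G\big(x/\sqrt{V_t}\big)+o(1)\longrightarrow P(Y_{t+1}\le x).
\]
Since $v_0\le w$, it follows that $\Delta_{t+1}/w\to0$ in probability. By (\ref{eq:v}), $V_{t+1}$ converges in law to $Y_{t+1}$. By induction, $\Delta_t/v_0^{2^{-t}}$ converges in law to $Y_t$ for $1\le t\le k$.

The scales $v_0^{2^{-t}}$ are of different orders. Hence, with probability $1-o(1)$, we have $\Delta_t>2\Delta_k$ for all $1\le t<k$. On that event, $N_k\notin I$ implies $\Delta_t>2\eta w\ge\gamma w$, and so $N_t\notin I$, for all these $t$. Therefore
\[
P(\Delta_k\ge\gamma w)-o(1)\le f_k(n,w,\e)\le P(\Delta_k\ge\eta w).
\]
Convergence to a continuous distribution function is uniform, and the distribution function of $\ln Y_k$ is uniformly continuous. Since $\eta/\e\to1$ and $\gamma/\e\to1$, the lemma follows.
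\end{proof}

\begin{theorem}\label{th:fixed}
Fix $k\ge1$ and $\alpha\in(0,1)$, and let $m=2^k$.
\begin{itemize}
\item[a.] As $\e\to0$, $\;n_k(\e,\alpha)\sim(\kappa_kz_k/\e)^{m/(m-1)}$.
\item[b.] As $n\to\infty$, $\;\e_k(n,\alpha)\sim\kappa_kz_k\,n^{-(m-1)/m}$.
\item[c.] Let $w_k$ be the infimum of the numbers $w$ such that $f_k(n,w',\e)\le\alpha$ for all $w'\ge w$ and all $n\ge1$, whether the system starts overloaded or underloaded. As $\e\to0$, $\;w_k\sim(z_k/\e)^{m/(m-1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $w=(1+p)n$ with $p>0$ we have
\[
\frac{v(n)^{1/m}}{w}=\frac{(\{p\}(1-\{p\}))^{1/m}}{1+p}\,n^{-(m-1)/m}\le\kappa_kn^{-(m-1)/m},
\]
with equality at $p=p_k$. Lemma \ref{lem:limit} applies to arbitrary sequences of loads, so
\begin{equation}\label{eq:Flimit}
F_k(n,\e)=P\big(\kappa_kY_k\ge\e n^{(m-1)/m}\big)+o(1)\qquad(\e\to0,\ \e n\to\infty).
\end{equation}
Fix $\theta\in(0,1)$. Along any sequence with $\e\to0$ and $\e n^{(m-1)/m}\ge(1+\theta)\kappa_kz_k$, we have $\e n\to\infty$, and (\ref{eq:Flimit}) gives $\limsup F_k<\alpha$. If instead $\e n^{(m-1)/m}\to(1-\theta)\kappa_kz_k$, it gives $\lim F_k>\alpha$. This proves a, and also b because $F_k$ is monotone in $\e$.

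For c, recall that $v(n)\le w$, and that $v(n)\to w$ as $n\to\infty$. By Lemma \ref{lem:limit},
\[
\sup_nf_k(n,w,\e)=P\big(Y_k\ge\e w^{(m-1)/m}\big)+o(1)\qquad(\e\to0,\ \e w\to\infty),
\]
and the same argument applies.
\end{proof}

\begin{remark}
Removal is treated in \cite{ckp} as symmetric to addition. For guarantees that are uniform in the load, the two cases differ. If $w\le1-\e$, then $I$ contains no integer, so no initial size is safe for every underload. A condition on the workload is needed, and part c gives the sharp one.
\end{remark}

\subsection{One cycle}

For $k=1$ we obtain an explicit bound and a much more precise threshold. Put $\psi(r)=r-1-\ln r$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

\begin{theorem}\label{th:one}
\leavevmode
\begin{itemize}
\item[a.] For every $\e\in(0,1)$ and $n\ge1/\eta$,
\begin{equation}\label{eq:one}
F_1(n,\e)\le\Pb\Big(4\sqrt{n\psi(r_-)}\Big)+\Pb\Big(4\sqrt{n\psi(r_+)}\Big),
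\qquad r_-=\frac1{1+\e}+\frac1n,\quad r_+=\frac1{1-\e}-\frac1n.
\end{equation}
\item[b.] Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. As $\e\to0$ and as $n\to\infty$, respectively,
\[
n_1(\e,\alpha)=\frac{z^2}{8\e^2}+\frac3{4\e}+O(1),\qquad
\e_1(n,\alpha)=\frac z{\sqrt{8n}}+\frac3{8n}+O(n^{-3/2}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $K_-$ be the least integer greater than $w/(1+\e)$, and $K_+$ the greatest integer less than $w/(1-\e)$. The cycle succeeds exactly when $K_-\le N_1\le K_+$.

\medskip\noindent\textbf{Part a.}
Write $w/n=i+q$ with an integer $i\ge1$ and $0\le q<1$. If $q=0$, then $N_1=w$, so assume $q>0$. Then $N_1=ni+X$ with $X\sim\mathrm{Bin}(n,q)$. Since $(1+t)^2-8t(1-t)=(3t-1)^2\ge0$, for $x\in[0,1]$ we have
\[
D[x,q]=\int_q^x\frac{x-t}{t(1-t)}\,dt\ge8\int_q^x\frac{x-t}{(i+t)^2}\,dt=8\psi\Big(\frac{i+x}{i+q}\Big).
\]
Hence $|g(K-ni)|\ge4\sqrt{n\psi(K/w)}$ for integers $K\in[ni,ni+n]$.

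From $w\ge n\ge1/\eta$ we get $K_-/w\le r_-\le1\le r_+\le K_+/w$. If $K_-\le ni$, then $P(N_1<K_-)=0$. Otherwise, the first inequality in (\ref{eq:zs}) bounds this probability by the first term of (\ref{eq:one}). Similarly, $P(N_1>K_+)=0$ if $K_+\ge ni+n$. Otherwise, the second inequality in (\ref{eq:zs}) bounds it by the second term.

\medskip\noindent\textbf{Part b.}
Let $n\to\infty$ while $x=\e\sqrt{8n}$ stays in a compact subset of $(0,\infty)$. We show that, uniformly,
\begin{equation}\label{eq:second}
F_1(n,\e)=2\Pb(H)+O(1/n),\qquad H=\e\sqrt{8n}-\frac3{\sqrt{8n}}.
\end{equation}

\noindent\textbf{b.1. Loads far from the worst one.}
Put $\sigma^2=v(n)$. For $p<1$ we have $\e w/\sigma=x\chi(p)$, where
\[
\chi(p)^2=1+\frac{(3p-1)^2}{8p(1-p)}\ge1+\frac{(3p-1)^2}{2}.
\]
For $p\ge1$ we have $\e w\ge\sqrt2\,x\sigma$. By Lemma \ref{lem:limit}, all $p\notin[1/4,1/2]$ satisfy $f_1\le2\Pb(x\sqrt{33/32})+o(1)$. This is less than $2\Pb(H)$ for large $n$.

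\medskip\noindent\textbf{b.2. Loads with $p\in[1/4,1/2]$.}
Put $\theta_1=\{w/(1+\e)\}$ and $\theta_2=\{-w/(1-\e)\}$. Apply (\ref{eq:usp}) to $N_1-n$ with $j_1=K_--n$ and $j_2=K_+-n$. Then
\[
\zeta_1=\frac{-\eta w+\frac12-\theta_1}{\sigma},\qquad
\zeta_2=\frac{\gamma w-\frac12+\theta_2}{\sigma}.
\]
Since $(\gamma-\eta)w=O(1)$, we have $\zeta_1+\zeta_2=O(n^{-1/2})$. Both $\Phi'(u)$ and $(1-u^2)e^{-u^2/2}$ are even. Taylor's formula at $\pm\zeta$, where $\zeta=(\zeta_2-\zeta_1)/2$, therefore gives
\[
f_1=2\Pb(\zeta)+O(1/n),\qquad
\zeta=x\chi(p)-\frac{1-\theta_1-\theta_2}{2\sigma}+O(1/n).
\]
On the present range, $\chi(p)-1$ lies between two positive constant multiples of $(p-1/3)^2$. Also $1/(2\sigma)=3/\sqrt{8n}+O(|p-1/3|/\sqrt n)$. For some constants $c,C>0$ we obtain
\[
\zeta\ge H+c(p-1/3)^2-C\frac{|p-1/3|}{\sqrt n}-O(1/n)\ge H-O(1/n).
\]
This proves the upper bound in (\ref{eq:second}).

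For the lower bound, we place both ends of $I$ at or very near integers. Let $J$ be an integer nearest to $8\gamma n/(3(1+\e))$, and put $l=\lfloor J/(2\gamma)\rfloor$ and $w=(1+\e)l$. Then $\theta_1=0$. Since $w/(1-\e)=l+2\gamma l$, we have $\theta_2=J-2\gamma l<2\gamma=O(n^{-1/2})$. Moreover $w=4n/3+O(1/\e)$, so $p=1/3+O(n^{-1/2})$. For this load $\zeta=H+O(1/n)$, which proves (\ref{eq:second}).

\medskip\noindent\textbf{b.3. The thresholds.}
At $\e=z/\sqrt{8n}+3/(8n)\pm Cn^{-3/2}$ we have $H=z\pm\sqrt8\,C/n$. For a large constant $C$, (\ref{eq:second}) and monotonicity in $\e$ give the formula for $\e_1$.

Next put $\nu=z^2/(8\e^2)+3/(4\e)$. For small $\e$ and $\nu/2\le n\le2\nu$, we have $H>0$ and
\[
H^2=z^2+8\e^2(n-\nu)+\frac9{8n}.
\]
Here $1/n=O(\e^2)$. By (\ref{eq:second}), there is a constant $C$ such that $F_1>\alpha$ for $\nu/2\le n\le\nu-C$ and $F_1<\alpha$ for $\nu+C\le n\le2\nu$. Theorem \ref{th:fixed}a gives $F_1\le\alpha$ for all $n>2\nu$. Hence $n_1=\nu+O(1)$.
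\end{proof}

\begin{remark}
At $p=1/3$, both divergences in the bound of \cite{ckp} equal $4\e^2(1+o(1))$. The size constructed there thus satisfies $n^\star\ge(1+o(1))\ln(2/\alpha)/(4\e^2)$. Hence $\liminf_{\e\to0}n^\star/n_1\ge2\ln(2/\alpha)/z^2$, which is $1.597\ldots$ for $\alpha=0.01$.
\end{remark}

\subsection{Bounds that are uniform in all parameters}

We now let $k$, $\e$ and $\alpha$ vary freely. Define
\[
\tau=\Big\lceil\log_2\log_2\frac2\eta\Big\rceil,\qquad
R_k=\min\big\{1,\ \eta^{m/(m-1)}+\eta\,(k-\tau)_+\big\}.
\]
The lower bound will multiply one estimate for each cycle. We therefore need a tail estimate with no constant prefactor.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_0$ with the following property. If $X$ is binomial with variance $V$, $1\le y\le2V$ and $u=y/\sqrt V$, then $P(|X-EX|\ge y)\ge e^{-C_0(u+u^2)}$.
\end{lemma}

\begin{proof}
By (\ref{eq:be}), $P(|X-EX|<y)\le u+2/\sqrt V\le3u$. This suffices for $u\le1/6$, where $1-3u\ge e^{-6u}$.

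Let $u>1/6$. By symmetry we may assume $X\sim\mathrm{Bin}(N,q)$ with $q\le1/2$. Since $y\le2V\le N/2$, the integer $j=\lceil Nq+y\rceil$ is at most $N$. Also $j-Nq\le2y$. From (\ref{eq:zs}) and $D[x,q]\le(x-q)^2/(q(1-q))$ we get $P(X\ge j)\ge\Pb(\sqrt8\,u)$. Finally, $-u^{-2}\ln\Pb(\sqrt8\,u)$ is bounded for $u>1/6$.
\end{proof}

\begin{theorem}\label{th:uniform}
\leavevmode
\begin{itemize}
\item[a.] For all $k\ge1$, $n\ge1$, $\e\in(0,1)$ and $w\ge8/\eta$,
\begin{equation}\label{eq:multi}
f_k(n,w,\e)\le4\exp\Big(-\frac38\,w\eta^{m/(m-1)}-\frac1{10}\,w\eta\,(k-\tau)_+\Big)+2e^{-3w/8}.
\end{equation}
\item[b.] There is an absolute constant $c>0$ such that, for all $k\ge1$, $0<\e\le1/4$ and $0<\alpha\le1/2$,
\[
c\Big(\frac1\e+\frac{\ln(1/\alpha)}{R_k}\Big)\le n_k(\e,\alpha)\le
\Big\lceil\max\Big\{\frac8\eta,\ \frac{10\ln(6/\alpha)}{R_k}\Big\}\Big\rceil.
\]
\end{itemize}
\end{theorem}

\begin{proof}
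\textbf{Part a.}
Put $h=\eta w\ge8$. In this part let $\Delta_0=w$. For $t\ge1$, let $\Delta_t=|N_t-w|$ if $N_{t-1}\ge1$, and $\Delta_t=0$ otherwise. By Lemma \ref{lem:step},
\begin{equation}\label{eq:mgf}
E\big[e^{\lambda\Delta_{t+1}}\mid\mathcal F_t\big]\le2e^{\frac23\lambda^2\Delta_t}
\qquad(t\ge0,\ 0\le\lambda\le3/4).
\end{equation}
Let $A_t$ be the event that $\Delta_s\ge h$ for all $s\le t$. A failure implies either $A_k$, or that the system becomes empty at a time $t\ge1$ at which $A_t$ holds. In the second case $\Delta_t=w$.

By (\ref{eq:mgf}), the process $(e^{3\Delta_t/4})_{t\ge1}$, stopped when $\Delta_t$ first falls below $h$, is a supermartingale. Its initial mean is at most $2e^{3w/8}$. By the maximal inequality, the second case has probability at most $2e^{-3w/8}$.

To bound $P(A_k)$, put $\lambda_t=\frac34\eta^{2^{k-t}/(m-1)}$ for $0\le t\le k$. Then $\frac23\lambda_{t+1}^2=\lambda_t/2$ and $\lambda_0w=\lambda_kh$. Let $a_t=E[e^{\lambda_t\Delta_t}\mathbf 1_{A_t}]$, so that $a_0=e^{\lambda_kh}$. By (\ref{eq:mgf}) and the Cauchy--Schwarz inequality,
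\[
a_{t+1}\le2E\big[e^{\lambda_t\Delta_t/2}\mathbf 1_{A_t}\big]
\le2\min\big\{\sqrt{a_t},\ e^{-\lambda_th/2}a_t\big\}.
\]
Since $a_0\ge1$, the first term in the minimum gives $a_t\le4\sqrt{a_0}$ for $1\le t\le k$, by induction. For $\tau\le t<k$ we have
\[
\frac{2^{k-t}}{m-1}\le\frac1{2^t-1}\le\frac1{\log_2(1/\eta)},
\]
so $\lambda_t\ge3/8$. The second term then gives $a_{t+1}\le2e^{-3h/16}a_t\le e^{-h/10}a_t$, because $h\ge8$. Consequently
\[
P(A_k)\le a_k/a_0\le4a_0^{-1/2}e^{-h(k-\tau)_+/10},
\]
which is the first term of (\ref{eq:multi}).

\medskip\noindent\textbf{Part b.}
The right side of (\ref{eq:multi}) is at most $6e^{-wR_k/10}$, and $w\ge n$ for an overload. This proves the upper bound. For the lower bound we show that, with an absolute constant $C$,
\begin{equation}\label{eq:lower}
F_k(n,\e)\ge\tfrac9{10}\exp\Big(-C\big(\sqrt{nR_k}+nR_k\big)\Big)\qquad\text{for } n\ge1/\eta.
\end{equation}
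Take $w=4n/3$. Let $c_0$ be a small absolute constant, chosen below.

\medskip\noindent\textbf{b.1. The case $R_k\ge c_0$.}
With probability $3^{-n}$ we have $N_1=2n\notin I$. Given this, $N_2=0$ with probability $3^{-2n}$. Hence $F_k\ge27^{-n}$, which implies (\ref{eq:lower}).

\medskip\noindent\textbf{b.2. The case $R_k<c_0$.}
Now $\eta^2\le R_k<c_0$, so we may assume $\gamma\le1/4$. We force the error to stay above a prescribed path. Put
\[
j=\min\big\{k,\lfloor\log_2\log_2(1/\gamma)\rfloor\big\}\ge1,\qquad M=2^j,\qquad
\rho=\Big(\frac M{4\gamma}\Big)^{1/(M-1)}.
\]
Since $2^M\le1/\gamma$ and $M\ge2$, we have $\rho\ge2$. Define
\[
y_t=\gamma\,2^{t-j}\rho^{2^{j-t}-1}\quad(0\le t\le j),\qquad y_t=\gamma\quad(j<t\le k).
\]
Then $y_0=1/4$ and $y_j=\gamma$. For $1\le t\le j$,
\[
y_t/y_{t-1}=2\rho^{-2^{j-t}}\le1,\qquad y_t^2/y_{t-1}=2^{t-j+1}\gamma/\rho.
\]
Let $\mathcal B_t$ be the event that $N_s\ge3w/4$ and $|N_s-w|\ge y_sw$ for all $s\le t$. The event $\mathcal B_0$ is certain, and $\mathcal B_k$ implies failure.

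On $\mathcal B_{t-1}$, (\ref{eq:v}) gives $v(N_{t-1})\ge\frac12\min\{|N_{t-1}-w|,w\}\ge\frac12y_{t-1}w$. Thus $1\le y_tw\le2v(N_{t-1})$. By Lemma \ref{lem:tail}, on $\mathcal B_{t-1}$,
\[
P\big(|N_t-w|\ge y_tw\mid\mathcal F_{t-1}\big)\ge e^{-C_0(u_t+u_t^2)},\qquad u_t=\sqrt{2wy_t^2/y_{t-1}}.
\]
On the same event, the conditional probability of $N_t<3w/4$ is zero if $N_{t-1}\le w$. If $N_{t-1}>w$, it is at most $e^{-w/32}$, by the Chernoff bound for a binomial variable with mean $w$. Induction on $t$ gives
\begin{equation}\label{eq:path}
P(\mathcal B_k)\ge\exp\Big(-C_0\sum_{t=1}^k(u_t+u_t^2)\Big)-ke^{-w/32}.
\end{equation}
The terms with $t\le j$ form geometric sequences, and $u_t\le u_t^2=2\gamma w$ for $t>j$. Therefore
\[
\sum_{t=1}^k(u_t+u_t^2)\le7\sqrt{w\gamma/\rho}+8w\gamma/\rho+4w\gamma(k-j).
\]

We claim that $\gamma/\rho+\gamma(k-j)\le48R_k$. If $j=k$, then $\gamma/\rho\le2\gamma^{m/(m-1)}\le8\eta^{m/(m-1)}$. If $j<k$, then $m>\log_2(1/\gamma)$. Hence $\gamma^{1/(m-1)}\ge\gamma^{2/m}\ge1/4$, and so $\gamma\le16\eta^{m/(m-1)}$. In this case $2/\eta\le4/\gamma\le\gamma^{-2}$ also gives $\tau\le j+2$. Thus
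\[
\gamma/\rho+\gamma(k-j)\le3\gamma+\gamma(k-\tau)_+\le48R_k,
\]
as claimed.

The first term in (\ref{eq:path}) is therefore at least $\exp(-C_1(\sqrt{wR_k}+wR_k))$, where $C_1$ is absolute and does not depend on $c_0$. For small $c_0$, this is at least $e^{-w/64}$. Also $k\le\tau+1/\eta\le2w$ and $w\ge1/\eta>c_0^{-1/2}$. For small $c_0$, the second term in (\ref{eq:path}) is thus at most $\frac1{10}e^{-w/64}$. This proves (\ref{eq:lower}).

\medskip\noindent\textbf{b.3. The threshold.}
Take $n=\lfloor1/(2\e)\rfloor-1\ge1$ and $w=n+1/2$. Then $(1+\e)n<w<2n$ and $\gamma w\le1/2$. So $I$ contains no integer and $F_k(n,\e)=1$. Hence $n_k\ge\lfloor1/(2\e)\rfloor\ge1/(4\e)$.

It follows that $5n_k\ge1/\eta$, so (\ref{eq:lower}) applies to $n=5n_k$. With $x=5n_kR_k$, it gives
\[
C(\sqrt x+x)\ge\ln\frac9{10\alpha}\ge\frac12\ln\frac1\alpha\ge\frac{\ln2}2.
\]
Thus $x$ is bounded below by a positive absolute constant, and then by an absolute multiple of $\ln(1/\alpha)$. The two lower bounds on $n_k$ together prove the assertion.
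\end{proof}

For fixed $\alpha\le1/2$, part b shows that $n_k=O(1/\e)$ if and only if $\eta^{-1/(m-1)}$ stays bounded. This happens exactly when $k\ge\log_2\log_2(1/\e)-O(1)$.

\begin{remark}
Part a also holds for the heterogeneous DEPAS of \cite{cp}. Measure capacities in a unit in which every existing or available node has capacity at most $1$, and let $N$ be the total capacity. For $N>w$, each node survives with probability $w/N$, so the variance of the new capacity is at most $w(N-w)/N$. For $N<w$, a node of capacity $C_i$ adds a randomly rounded number of nodes of capacity $C_i'$, with mean $\pi_i=(w/N-1)C_i/C_i'$. The variance is then at most $\sum_iC_i'\pi_i=w-N$. In both cases the mean is $w$, and the centered contributions of the nodes are independent and bounded by $1$. This gives (\ref{eq:mgf}), which is all that the proof of part a uses.
\end{remark}

\subsection{Optimality}

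A different rule could aim away from $w$ on purpose. For example, it could steer towards $w/2$ and double the system later. We show that no such strategy helps asymptotically.

\begin{definition}
Let $b\ge2$ be an integer. In each cycle, a $b$-bounded symmetric rule selects a probability law on $\{0,\dots,b\}$. The choice may depend on $n$, $w$, $\e$, $k$, the entire past and shared randomness. Each node then draws a number independently from this law and is replaced by that many nodes.
\end{definition}

For $L<2L_0$, DEPAS acts as a $2$-bounded symmetric rule unless the size falls below $w/2$. By the Chernoff bound, this happens within $k$ cycles with probability at most $ke^{-w/8}$.

For integers $N\ge0$ and $B\ge1$, put $U_B(N)=v(N)$ if $BN\ge w$, and $U_B(N)=w-BN$ otherwise. We interpret $G(y/0)$ as $1$.

\begin{lemma}\label{lem:anti}
For every integer $B\ge1$ there is a function $\omega:[0,\infty)\to[0,1]$, tending to $0$ at infinity, with the following property. If $w,y>0$, $S$ is a sum of $N$ i.i.d.\ variables with values in $\{0,\dots,B\}$, and $U=U_B(N)$, then
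\[
P(|S-w|\le y)\le G\big(y/\sqrt U\big)+\omega(U).
\]
\end{lemma}

\begin{proof}
Let $\mu=ES$ and $\sigma^2=\operatorname{Var}S$. An integer variable $\xi$ with mean $a$ has variance at least $\{a\}(1-\{a\})$, because $(\xi-\lfloor a\rfloor)(\xi-\lfloor a\rfloor-1)\ge0$. So $\sigma^2$ is at least the value that $U_B(N)$ takes when $w$ is replaced by $\mu$. As a function of $w\ge0$, $U_B(N)$ is $1$-Lipschitz. Hence
\[
\sigma^2\ge U-|\mu-w|.
\]
We only need to consider large $U$. If $y>\frac12U^{3/4}$, then $G(y/\sqrt U)\ge G(\frac12U^{1/4})$, which tends to $1$. Assume $y\le\frac12U^{3/4}$.

If $\sigma^2<U-U^{3/4}$, then $|\mu-w|>U^{3/4}$. Chebyshev's inequality bounds the probability by $4U^{-1/2}$.

If $\sigma^2\ge U-U^{3/4}$, then (\ref{eq:be}) bounds it by $G(y/\sigma)+2B/\sigma$, because a centered interval has the largest normal probability among intervals of its length. Now use $G(sx)\le G(x)+s-1$, valid for $s\ge1$, with $s=(1-U^{-1/4})^{-1/2}$.
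\end{proof}

\begin{theorem}\label{th:optimal}
Fix $k\ge1$, $b\ge2$ and $\alpha\in(0,1)$. Let $\widetilde N_t$ be the size after $t$ cycles of a $b$-bounded symmetric rule started from $n$ nodes.
\begin{itemize}
\item[a.] Fix $p\in(0,1)$ and let $w=(1+p)n$. For every sequence of such rules and every $x>0$,
\[
\limsup_{n\to\infty}P\Big(|\widetilde N_k-w|\le x\,(np(1-p))^{1/m}\Big)\le P(Y_k\le x).
\]
\item[b.] Define the two thresholds of the rule as for DEPAS, with $P(\widetilde N_k\notin I)$ in place of $f_k$. They are at least $(1-o(1))\,n_k(\e,\alpha)$ as $\e\to0$, and at least $(1-o(1))\,\e_k(n,\alpha)$ as $n\to\infty$, respectively.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part a.}
Put $v_0=np(1-p)$, $B_t=b^{k-t}$, and
\[
d_t=\min_{1\le j\le B_t}|j\widetilde N_t-w|,\qquad U_t=U_{B_t}(\widetilde N_t),
\]
where $j$ runs over integers. Thus $d_t$ allows for every deterministic multiplication that the remaining cycles could perform, and $d_k=|\widetilde N_k-w|$. We prove by induction that, for all $x>0$,
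\begin{align}
\limsup P\big(U_t\le xv_0^{2^{-t}}\big)&\le P(Y_t\le x)\qquad(0\le t\le k),\label{eq:indU}\\
\limsup P\big(d_t\le xv_0^{2^{-t}}\big)&\le P(Y_t\le x)\qquad(1\le t\le k).\label{eq:indd}
\end{align}
Since $B_0n>w$, we have $U_0=v_0$. So (\ref{eq:indU}) holds for $t=0$.

\medskip\noindent\textbf{a.1. From (\ref{eq:indU}) at time $t<k$ to (\ref{eq:indd}) at time $t+1$.}
Put $y=xv_0^{2^{-t-1}}=O(\sqrt n)$. Condition on the past and on the law selected for cycle $t+1$. The conditional variance of $\widetilde N_{t+1}$ is at most $b^2\widetilde N_t\le b^{k+1}n$. The points $w/j$ with $1\le j\le B_{t+1}$ are at least $w/B_0^2$ apart. Let $w/j^*$ be one of them nearest to the conditional mean of $\widetilde N_{t+1}$.

If $|j\widetilde N_{t+1}-w|\le y$ for some other $j$, then $\widetilde N_{t+1}$ is at least $w/(2B_0^2)-y$ away from its conditional mean. By Chebyshev's inequality, this has probability $O(1/n)$.

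The variable $j^*\widetilde N_{t+1}$ is conditionally a sum of $\widetilde N_t$ i.i.d.\ variables with values in $\{0,\dots,B_t\}$. Lemma \ref{lem:anti} therefore gives
\[
P(d_{t+1}\le y)\le E\,G\big(y/\sqrt{U_t}\big)+E\,\omega(U_t)+O(1/n).
\]
By (\ref{eq:indU}), $U_t\to\infty$ in probability, so the second term tends to $0$. The first term equals $P(U_t\le x^2Z^{-2}v_0^{2^{-t}})$, with $Z$ independent of everything else. Condition on $Z$ and apply (\ref{eq:indU}) and the reverse Fatou lemma. The upper limit of this term is at most $P(Y_t\le x^2Z^{-2})=P(Y_{t+1}\le x)$.

\medskip\noindent\textbf{a.2. From (\ref{eq:indd}) to (\ref{eq:indU}) at a time $t\ge1$.}
We show that, for $0<y\le w$,
\begin{equation}\label{eq:dU}
d_t\ge y\quad\Longrightarrow\quad U_t\ge y\,(1-yB_0/w).
\end{equation}
If $B_t\widetilde N_t<w$, then $U_t=d_t$. Otherwise $\widetilde N_t\ge w/B_0$, and the distance from $w$ to the nearest multiple of $\widetilde N_t$ is $d=\min\{d_t,w\}$. It satisfies $y\le d\le\widetilde N_t/2$. Hence $U_t=d(1-d/\widetilde N_t)\ge y(1-y/\widetilde N_t)$, which proves (\ref{eq:dU}).

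Take $y=x'v_0^{2^{-t}}$ with $x'>x$. Then $y/w\to0$, so the upper limit in (\ref{eq:indU}) is at most $P(Y_t\le x')$. Letting $x'$ decrease to $x$ completes the induction. Part a is (\ref{eq:indd}) at $t=k$.

\medskip\noindent\textbf{Part b.}
Fix $\theta\in(0,1)$ and take $p=p_k$. Suppose that $n\to\infty$ and $\e n^{(m-1)/m}\le(1-\theta)\kappa_kz_k$. Then $\gamma w\le(1-\theta/2)z_kv_0^{1/m}$ for large $n$. By part a,
\[
\limsup P(\widetilde N_k\in I)\le P\big(Y_k\le(1-\theta/2)z_k\big)<1-\alpha.
\]
Both assertions now follow from Theorem \ref{th:fixed}.
\end{proof}

\begin{remark}
Neither symmetry nor boundedness can simply be dropped. Nodes numbered from $1$ to $n$ can share the deficit deterministically. If there is no bound $b$, each node can add the whole deficit with probability $1/n$. Exactly one node does so with probability at least $1/e$. For $P_0\le1/e$, this rule needs only $O(1/\e)$ nodes and one cycle.
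\end{remark}

\section{Algorithms for DEPAS tuning}
\label{sec:alg}

The bounds (\ref{eq:one}) and (\ref{eq:multi}) cover all overloads at once, so tuning needs no search over $L$. Let $\widehat F_k(n,\e)$ be the minimum of $1$, the right side of (\ref{eq:one}) if $n\ge1/\eta$, and the right side of (\ref{eq:multi}) at $w=n$ if $n\ge8/\eta$. Then $F_k\le\widehat F_k$, and $\widehat F_k$ is non-increasing in $n$ and in $\e$.

\begin{algorithm}[h]
\caption{Guaranteed size}
\label{alg:n}
\begin{algorithmic}
\STATE \textbf{Input:} $\e$, $\alpha$, $k$
\STATE Starting from $u=1$, double $u$ until $\widehat F_k(u,\e)\le\alpha$
\STATE Return the least integer $n\in[1,u]$ with $\widehat F_k(n,\e)\le\alpha$, found by bisection
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Guaranteed tolerance}
\label{alg:d}
\begin{algorithmic}
\STATE \textbf{Input:} $L_0$, $n$, $\alpha$, $k$, precision $s$
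\STATE $l\gets0$; $\;u\gets\max\{1/2,(1-\alpha)^{1/n}\}$
\WHILE{$u-l>s$}
\STATE $\e\gets(l+u)/2$
\STATE \textbf{if} $\widehat F_k(n,\e)\le\alpha$ \textbf{then} $u\gets\e$ \textbf{else} $l\gets\e$
\ENDWHILE
\STATE Return $\delta=uL_0$
\end{algorithmic}
\end{algorithm}

Both algorithms use a logarithmic number of evaluations and always return a safe configuration. For Algorithm \ref{alg:d}, the initial value of $u$ is safe by (\ref{eq:large}). In the range of Theorem \ref{th:uniform}b, the output of Algorithm \ref{alg:n} is within an absolute constant factor of $n_k$. For $k=1$ and fixed $\alpha$, it is $(1+o(1))n_1$ as $\e\to0$, because $4\sqrt{n\psi(r_\pm)}\sim\e\sqrt{8n}$ when $\e\to0$ and $\e n\to\infty$.

\section{Numerical results}
\label{sec:num}

Table \ref{tab:num} considers the four one-cycle configurations quoted in \cite[Section 5]{ckp}, with $L_0=0.8$ and $P_0=0.99$. Its two middle columns are evaluations of our formulas. The Chernoff values and the values from (\ref{eq:one}) are sufficient for correctness. The last two columns are estimates: the expansion omits its remainder, and the binomial search of \cite{ckp} examines a grid of loads.

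\begin{table}[h]
\caption{Thresholds for one cycle}
\label{tab:num}
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
Quantity & Chernoff \cite{ckp} & Bound (\ref{eq:one}) & Theorem \ref{th:one}b & Binomial search \cite{ckp}\\
\hline
$n$ for $\delta=0.05$ & 342 & 246 & 224.3 & 224\\
$n$ for $\delta=0.15$ & 41 & 37 & 27.6 & 30\\
$\delta$ for $n=100$ & 0.094 & 0.083 & 0.0759 & 0.075\\
$\delta$ for $n=1000$ & 0.030 & 0.024 & 0.0233 & 0.023\\
\hline
\end{tabular}
\end{table}

The constants in (\ref{eq:multi}) are not optimized, so that bound is mainly useful for small tolerances. For $\e=10^{-3}$ and $\alpha=0.01$, the expansion for one cycle gives about $830{,}000$ nodes. By (\ref{eq:multi}), $160{,}000$ nodes suffice for two cycles and $43{,}000$ for three.

\section{Related work}
\label{sec:related}

DEPAS was introduced and simulated by Calcavecchia et al.\ \cite{depas}. The Bernoulli model, the correctness probability and the two tuning problems come from \cite{ckp}, which is the closest earlier work. Caprarescu and Petcu \cite{cp} extended the algorithm to unequal capacities and proved that the expected change of capacity is correct.

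For one cycle, the problem resembles the choice of a sample size for estimating a binomial parameter. Chen \cite{chen} showed that the worst coverage in that setting is attained where an end of the acceptance interval meets an integer, or at an end of the parameter range. This observation motivates the load chosen in the proof of Theorem \ref{th:one}b.

Convergence in a doubly logarithmic number of rounds is known in load balancing. Berenbrink et al.\ \cite{ber} obtained it for selfish task migration, using a potential that drops to about its square root in each round. Lenzen, Parter and Yogev \cite{lpy} proved such bounds for parallel allocation. Their lower bound uses the Berry--Esseen inequality to show that each round leaves a residual error of square-root order. Our analysis shares these two ideas. Here the population itself changes, and we need sharp constants and the dependence on the failure probability. Goldwasser et al.\ \cite{gold} regulate the size of a population in a different model, with an adversary and no global load signal.

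The variable $Y_k$ is also known. It has the law of the absolute value, at time $1$, of a composition of $k$ independent Brownian motions \cite{ob,ck}. Lemma \ref{lem:limit} identifies it as the limiting error of DEPAS.

\section{Conclusions}
\label{sec:concl}

For synchronous DEPAS with exact load estimates and a constant workload, we determined the system size needed to correct every overload. At fixed confidence and small tolerance, the answer is exact up to a bounded number of nodes for one cycle, and up to a factor $1+o(1)$ for any fixed number of cycles. In the latter regime no bounded symmetric rule does better. For $\e\le1/4$ and $\alpha\le1/2$, the answer is exact up to an absolute factor, whatever the number of cycles.

We have not proved optimality among symmetric rules when $k$ grows with the system. Sharp thresholds for asynchronous nodes, inexact load estimates and workloads that change between cycles also remain open.

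\end{document}
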